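# The price of event-determinism in learning event-recording automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-deterministic event-recording automata (EDERAs) were introduced by Grinchtein, Jonsson and Leucker as a class of timed automata that is easier to learn than general deterministic event-recording automata (DERAs). We show that, in the worst case, learning with event-deterministic hypotheses is harder. Let $k$ be the size of the alphabet, $K$ the largest constant, and $Z=(1+K/k)^{k^2}$. We prove that a learner for EDERAs with $n$ locations, whose hypotheses are EDERAs, must either submit a hypothesis with $Z^{\Omega(1)}$ locations or ask $\exp(n/(k^5K^2))$ queries. The bound is unconditional. We also show that hypotheses with $n\cdot k!\cdot Z^8$ locations suffice for the algorithm $TL^*_{sg}$. For $K\ge k^2$, the cost of learning is therefore $K^{\Theta(k^2)}$, up to polynomial factors, whereas $K^{O(k)}$ suffices for the same targets if hypotheses may be DERAs. Moreover, over a suitable fixed alphabet, the state-merging algorithm $TL^*_{nsg}$ needs almost exponentially many queries on targets that $TL^*_{sg}$ learns with polynomially many.

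*Keywords:* Model learning, Timed systems, Query complexity, Zones

## 1. Introduction

Automata learning builds a model of a system from experiments. In Angluin's setting [3], a *Learner* asks a *Teacher* whether chosen words are accepted, and whether a hypothesized automaton is correct. For finite automata, polynomially many queries suffice, and no hypothesis need be larger than the target.

Grinchtein, Jonsson and Leucker [10] carried this setting over to event-recording automata [2], in which each letter has a clock that measures the time since its last occurrence. Their algorithm $TL^*_s$ learns any deterministic event-recording automaton (DERA), in a form close to the region graph. To obtain a more tractable problem, they singled out the *event-deterministic* automata (EDERAs), whose location depends only on the untimed word read so far. For these they gave two algorithms. The first, $TL^*_{sg}$, learns a canonical *sharply guarded* form, which is a zone graph with a doubly exponential size bound. The second, $TL^*_{nsg}$, merges locations, so that its hypotheses are never larger than the target.

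In this paper, we ask what it costs to insist on event-determinism. A region graph is in general not event-deterministic, so a learner that works with EDERAs cannot fall back on it. Must such a learner pay for zones, or can a better merging strategy bring its cost down to the number of regions?

We show that it must pay for zones. Let $k$ be the size of the alphabet, let $K$ bound the constants in guards, let $n$ bound the number of locations of the target, and put
$$Z=(1+K/k)^{k^2}.$$
Thus $Z=2^{\Theta(kK)}$ for $K\le k$, and $Z=K^{\Theta(k^2)}$ for $K\ge k^2$.

Our main result (Theorem 2) is that a learner whose hypotheses are EDERAs with at most $Z^\varepsilon$ locations needs $\exp(n/(k^5K^2))$ queries. Here $\varepsilon>0$ is an absolute constant. The learner may have unlimited computing power, and the teacher returns shortest counterexamples, all of length at most $n$. In the other direction, we show that the sharply guarded form has at most $n\cdot k!\cdot Z^8$ locations (Theorem 1). There are three consequences.

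- For large $k$ and $K$ with $K\ge\log k$, the dependence of $TL^*_{sg}$ on $k$ and $K$ is optimal up to a polynomial among learners with EDERA hypotheses.
- Learning EDERAs with EDERA hypotheses is superpolynomially more expensive than learning all DERAs with DERA hypotheses. For $K\ge k^2$, the costs are $K^{\Theta(k^2)}$ and $K^{O(k)}$.
- For each $\delta>0$ there is a fixed alphabet over which $TL^*_{nsg}$ needs $\exp(\Omega(n^{1-\delta}))$ queries, on targets where $TL^*_{sg}$ needs $n^{O(1)}$.

The idea is that a zone can hold a table with order $k^2$ entries, although a clock valuation holds only $k$ numbers. We use such tables to place a bit in the clocks which the untimed word determines, but which a small finite automaton cannot compute. A target that inspects a few random table entries nevertheless finds the bit with overwhelming probability. Queries therefore almost never reveal which entries it inspects.

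*Related work.* The closest work is [10], which gives upper bounds only. Lin et al. [14] learn event-recording automata from a teacher that answers queries about the guarded words of a particular automaton (see the comparison in [15]). Majumdar et al. [15] learn DERAs with a minimal number of locations, and show that the region-based form can be exponentially larger. Algorithms for deterministic timed automata are given in [17,19], and for one clock in [7,20]. Verwer et al. [18] show that deterministic timed automata with two clocks are not efficiently identifiable in the limit, because distinguishing words can be exponentially long. Fisman et al. [9] give a negative result on query learning for symbolic automata. We know of no earlier lower bound for learning timed automata that is superpolynomial in the number of regions.

That a class can be harder to learn than a superclass is known from Pitt and Valiant [16], where the obstacle is computational. Our adversary follows the method of approximate fingerprints [4] and certificates [12]. A trade-off between the size and the number of equivalence queries for DNF formulas appears in [11]. Making membership queries useless by a validity check is an idea of Angluin and Kharitonov [5], who use signatures where we use guards. Lemma 11 adapts the counting argument for the index problem in one-way communication (see [13]), and the set $S$ in Section 5.1 is a variant of the Sidon sets of Erdős and Turán [8]. A bound of $K^{O(k^2)}$ on the number of approximated zones is immediate from their matrix representation [6]. Theorem 1 refines it for small $K$.

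*Structure of the paper.* Section 2 fixes notation and states the known results that we use. Section 3 bounds the size of sharply guarded EDERAs. Section 4 shows how an EDERA can store a table in its clocks, and Section 5 proves the lower bound. Section 6 compares the three algorithms, and Section 7 concludes.

## 2. Preliminaries

Let $\Sigma$ be an alphabet of size $k$. Logarithms are to base 2. A *timed word* is a sequence $(a_1,t_1)\dots(a_j,t_j)$ of letters with nondecreasing nonnegative real time-stamps. Its *underlying word* is $a_1\dots a_j$. When a letter is read, the clock $x_a$ holds the time since the previous occurrence of $a$, or since time 0 if there is none. A *guard* is a conjunction of bounds $x_a\sim c$ with $c\in\mathbb N$ and $\sim\ \in\{<,\le,\ge,>\}$. It is *non-strict* if it uses only $\le$ and $\ge$, and *$K$-bounded* if its constants are at most $K$.

A DERA is a finite automaton whose transitions carry a letter and a guard, such that transitions with the same source and letter have disjoint guards.

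**Definition 1.** An *EDERA* $D=(\Sigma,L,l_0,\varrho,\eta)$ has a finite set $L$ of locations, an initial location $l_0$, a partial function $\varrho:L\times\Sigma\to L$, and a non-strict guard $\eta(l,a)$ for each pair on which $\varrho$ is defined. Its language $\mathcal L(D)$ consists of the timed words whose underlying word labels a path from $l_0$, and which satisfy all guards on that path. It is *$K$-bounded* if all its guards are. □

Note that $\mathcal L(D)$ is prefix-closed.

The *Learner* knows $\Sigma$ and $K$. A *membership query* asks whether a timed word is in the language of the target $D$. An *equivalence query* submits a hypothesis $H$, and is answered by *yes* or by a timed word on which $\mathcal L(H)$ and $\mathcal L(D)$ differ. Learning ends with the answer *yes*. A learner is *proper* if all its hypotheses are EDERAs. The *cost* of a run is the number of queries plus the number of locations of the largest hypothesis, so a lower bound on cost is also one on running time. We write $m$ for the length of the longest counterexample.

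We use the following facts from Sections 5.4, 7.2 and 6 of [10].

**Proposition 2.** *Let the target be a $K$-bounded EDERA with $n$ locations.*

(a) *If the minimal equivalent sharply guarded EDERA has $N$ locations, then $TL^*_{sg}$ submits EDERAs with at most $N$ locations, and its number of queries is polynomial in $N$, $m$ and $(K+2)^k$.*

(b) *$TL^*_{nsg}$ submits EDERAs with at most $n$ locations.*

(c) *$TL^*_s$ submits DERAs, and has cost $(nm)^{O(1)}(2kK)^{O(k)}$. This also holds if the target is a DERA.* □

Part (b) is shown in the proof of Lemma 24 of [10]. For (c), the cost of $TL^*_s$ is polynomial in $m$, the number of simple guards, and the size of the minimal simple DERA. By Lemma 18 of [10], a satisfiable simple guarded word determines a region and a location of the target, and these determine its accepted continuations. There are at most $k!\,2^k(2K+2)^k$ regions [1].

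## 3. The size of sharply guarded EDERAs

In this section, we count the zones that can occur in an EDERA. The point is that the untimed word fixes the order of the clocks.

We recall some notions from [10]. A *guarded word* $w_g$ is a sequence of letters paired with guards. Its *strongest postcondition* $sp(w_g)$ describes the clock valuations that are possible after it. This is a conjunction of integer bounds on clocks and clock differences, and it is non-strict if $w_g$ is. The approximation $\langle\langle\varphi\rangle\rangle$ of such a constraint is obtained from its tightest bounds by dropping upper bounds above $K$, and weakening lower bounds above $K$ to "$>K$". We write $\varphi\approx_K\varphi'$ if $\varphi$ and $\varphi'$ meet the same regions. This equivalence is preserved by conjunction with $K$-bounded guards, by resets and by time elapsing, and $\varphi\approx_K\langle\langle\varphi\rangle\rangle$ [10, Section 2].

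**Lemma 3.** *For $k,K\ge1$, the satisfiable postconditions of non-strict guarded words fall into at most $k!\,Z^8$ classes of $\approx_K$.*

**Proof.** Given $w_g$, number the clocks $x_1,\dots,x_k$ from the most recently to the least recently reset, with those never reset last, and put $x_0=0$. Then $sp(w_g)$ implies $x_0\le x_1\le\dots\le x_k$. For $0\le i<j\le k$, let $A_{ij}$ and $B_{ij}$ be the infimum and the supremum of $x_j-x_i$ over $sp(w_g)$, where values above $K$ are replaced by $K+1$. The numbering and the arrays $A,B$ determine $\langle\langle sp(w_g)\rangle\rangle$, and hence the class of $sp(w_g)$.

Both arrays have entries in $\{0,\dots,K+1\}$, and are nondecreasing in $j$ and nonincreasing in $i$. It suffices to show that there are at most $Z^4$ such arrays.

Suppose that $K\ge k$. Each of the $k$ rows is a nondecreasing sequence of length at most $k$. The number of choices for a row is thus at most
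$$\binom{K+k+1}{k}\le\bigl(8(1+K/k)\bigr)^k\le(1+K/k)^{4k}.$$

Suppose that $K\le k$. For each $c\in\{1,\dots,K+1\}$, record for each row $i$ the least $j$ whose entry is at least $c$, or $k+1$ if there is none. This sequence is nondecreasing in $i$, so it has at most $\binom{2k}{k}\le4^k$ possible values. The $K+1$ sequences determine the array. Hence there are at most $4^{k(K+1)}\le2^{4kK}\le Z^4$ arrays, since $1+x\ge2^x$ for $0\le x\le1$. □

Informally, an EDERA is *sharply guarded* if no guard on any path can be tightened in view of the postcondition that precedes it [10, Definition 7]. This property depends only on the set of guarded words that label paths from the initial location.

**Theorem 1.** *Every $K$-bounded EDERA with $n$ locations has an equivalent sharply guarded EDERA with at most $n\cdot k!\cdot Z^8$ locations.*

**Proof.** Lemma 12 of [10] constructs an equivalent sharply guarded EDERA with locations $(l,\varphi)$. There is an $a$-transition from $(l,\varphi)$ iff $\varrho(l,a)$ is defined and $\varphi\wedge\eta(l,a)$ is satisfiable. It leads to $(\varrho(l,a),\varphi')$, where $\varphi'$ arises from $\varphi\wedge\eta(l,a)$ by resetting $x_a$, letting time elapse, and approximating. By Lemma 10 of [10], its guard depends only on $\eta(l,a)$ and the class of $\varphi$. By Lemma 3 of [10], each reachable $\varphi$ lies in one of the classes that we have just counted.

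Thus two locations with the same $l$ and equivalent constraints have the same outgoing letters and guards, and their successors are related in the same way. Merging them leaves the set of guarded words unchanged, and gives the stated bound. □

## 4. Computing with event-recording clocks

To keep time-stamps out of the lower bound, we introduce a small programming notation and translate it into EDERAs.

### 4.1. Register programs

Let $W$ be a positive integer, and let $R$ be a finite set of *registers*, partitioned into ordered lists $R_1,\dots,R_J$, called *slots*. An *assignment* is a map $\nu:R\to[-W,W]$ that is nondecreasing along each slot. An *instruction* is a pair $(G,\psi)$. Here $G\subseteq R$ is the set of registers that may change, and $\psi$ is a conjunction of constraints $y-z\le c$, where $y,z$ are in different slots and $c$ is an integer with $|c|\le2W$.

**Definition 4.** A *register program* is an acyclic deterministic finite automaton, with a partial transition function over a finite set of *labels*, in which every transition carries an instruction. Transitions from the initial state have $G=R$. We identify a *path* from the initial state with its sequence of labels.

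An *execution* of a path with instructions $(G_1,\psi_1),\dots,(G_f,\psi_f)$ is a sequence of assignments $\nu_1,\dots,\nu_f$ such that $\nu_i$ satisfies $\psi_i$ and, for $i\ge2$, agrees with $\nu_{i-1}$ outside $G_i$. A path is *feasible* if it has an execution. □

Assume that $\Sigma$ contains $R$ and three further letters $\#,b_0,b_1$. Give the labels distinct codes of a common length $\ell$ over $\{b_0,b_1\}$. The *frame* of a label consists of its code, then the registers in the order of the list $R_1\cdots R_J$, and then $\#$. For a sequence $\pi$ of labels, let $enc(\pi)$ be the concatenation of their frames. Put $T=2WJ$.

From a program $P$ we obtain an automaton $D(P)$ by replacing each transition by a chain that spells its frame. Chains with the same source share the common prefixes of their codes. For a transition with instruction $(G,\psi)$, the code letters have the guard $x_\#=0$, and $\#$ has the guard $x_\#=T$. The guard of a register $y\in R_j$ is the conjunction of

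- $(2j-2)W\le x_\#\le2jW$,
- $x_y=T$, if $y\notin G$,
- $x_z\le2(j-j')W+c$, for each conjunct $y-z\le c$ of $\psi$ with $z\in R_{j'}$ and $j'<j$, and
- $x_z\ge2(j-j')W-c$, for each conjunct $z-y\le c$ of $\psi$ with $z\in R_{j'}$ and $j'<j$.

**Lemma 5.** *If $P$ has $N$ transitions, then $D(P)$ is an acyclic $T$-bounded EDERA with at most $1+N(\ell+|R|+1)$ reachable locations. A path $\pi$ of $P$ is feasible iff $D(P)$ accepts some timed word with underlying word $enc(\pi)$.*

**Proof.** The first claim is clear from the construction, since all constants in the guards lie between 0 and $T$.

Consider time-stamps for $enc(\pi)$. The guards on $\#$ and the code letters say that the $i$th code is read at time $(i-1)T$, and the $i$th $\#$ at time $iT$. Assume this, and write the time of $y\in R_j$ in the $i$th frame as
$$(i-1)T+(2j-1)W+\nu_i(y).$$
When this $y$ is read, we have
$$x_\#=(2j-1)W+\nu_i(y),\qquad x_z=2(j-j')W+\nu_i(y)-\nu_i(z)$$
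for $z\in R_{j'}$ with $j'<j$. If $i\ge2$, we also have $x_y=T+\nu_i(y)-\nu_{i-1}(y)$. The guards on registers therefore say precisely that $\nu_i$ takes values in $[-W,W]$, agrees with $\nu_{i-1}$ outside $G_i$, and satisfies $\psi_i$. Given these ranges, the time-stamps are nondecreasing iff each $\nu_i$ is nondecreasing along each slot. Hence accepted timed words over $enc(\pi)$ correspond to executions of $\pi$. □

### 4.2. Storing a table in a zone

Fix integers $d,h\ge1$. We use three registers $o,p,q$, each in a slot of its own. In addition, for $1\le i\le d$, we use four slots of *table registers*,
$$(u_{i1},\dots,u_{ih}),\quad(v_{i1},\dots,v_{ih}),\quad(u'_{i1},\dots,u'_{ih}),\quad(v'_{i1},\dots,v'_{ih}).$$
Thus $J=4d+3$ and $|R|=4dh+3$. The case $h>1$ is needed only when $K$ is small compared with $k$.

A *position* is a triple $(i,j,s)$ with $1\le i,j\le d$ and $1\le s\le h$. There are $E=d^2h$ positions. For a set $X$ of integers in $[0,W/2]$, a *table over $X$* is a map $\tau$ from positions to $X$. We identify it with the sequence of its entries in a fixed order.

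For distinct $y,z\in\{o,p,q\}$, the *lookup* $y:=z+look(X)$ is the following program fragment.

1. It reads a table $\tau$ over $X$, one entry per label. The entry at $(i,j,s)$ imposes
$$u_{is}-v_{js}\le\tau(i,j,s)\le u'_{is}-v'_{js}.$$
For the first entry, $G$ is the set of table registers. For the others, $G=\emptyset$.
2. It reads a position $(i,j,s)$, with $G=\{y\}$, and imposes
$$u_{is}=u'_{is}=y,\qquad v_{js}=v'_{js}=z.$$

The *value* of the lookup is the entry of $\tau$ at the position read in step 2. The state of the fragment records only how many labels have been read, so it has $E|X|+E$ transitions. If a program starts with a lookup, its first transitions have $G=R$, and the values chosen there for $o,p,q$ count as their values before the lookup.

**Lemma 6.** *Consider a lookup $y:=z+look(X)$ with any table and position, and let $c$ be its value.*

(a) *In every execution, $y-z=c$ after the lookup, and the registers in $\{o,p,q\}\setminus\{y\}$ are unchanged.*

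(b) *If $0\le z\le W/2$ before the lookup, then the lookup can be executed.*

**Proof.** Let $(i,j,s)$ be the position. For (a), we have $y-z=u_{is}-v_{js}\le c\le u'_{is}-v'_{js}=y-z$. The second claim follows from the choice of the sets $G$.

For (b), let $\zeta$ be the value of $z$, and let $\xi=\zeta+c\in[0,W]$. Assign the table registers as follows.

| register | $s'<s$ | $s'=s$ | $s'>s$ | other slots of the same kind |
|---|---|---|---|---|
| $u_{is'}$ | $-W$ | $\xi$ | $\xi$ | $-W$ |
| $v_{js'}$ | $\zeta$ | $\zeta$ | $W$ | $W$ |
| $u'_{is'}$ | $\xi$ | $\xi$ | $W$ | $W$ |
| $v'_{js'}$ | $-W$ | $\zeta$ | $\zeta$ | $-W$ |

Every slot is nondecreasing, and both constraints for $(i,j,s)$ hold with equality. Let $(i',j',s')$ be another position. Then $u_{i's'}=-W$ or $v_{j's'}=W$, so $u_{i's'}-v_{j's'}\le0$. Likewise $u'_{i's'}=W$ or $v'_{j's'}=-W$. Since every $u'$-register is at least 0 and every $v'$-register is at most $W/2$, we get $u'_{i's'}-v'_{j's'}\ge W/2$. So the constraints for $(i',j',s')$ hold whatever its entry is. In step 2, we give $y$ the value $\xi$. □

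## 5. A lower bound for learning EDERAs

We now construct a family of targets, together with a language $\mathcal L_*$ that has two properties. On each timed word, almost all targets agree with $\mathcal L_*$. Yet no small EDERA accepts $\mathcal L_*$.

### 5.1. Hiding a bit

Fix integers $M\ge2$ and $r\ge1$. Put $W=4M^3$ and
$$S=\{a+2Ma^2\mid a=0,\dots,M-1\}\subseteq[0,W/2].$$
Distinct elements of $S$ differ by more than $M$. Moreover, the sum of two elements of $S$ determines them up to order. Indeed, from $(a+b)+2M(a^2+b^2)$ and $0\le a+b<2M$ we recover $a+b$ and $a^2+b^2$, and hence also $ab$.

The program $P$ proceeds as follows.

1. Perform $p:=o+look(S)$, and then $q:=p+look(S)$.
2. Read a pair $(\alpha,\beta)$ of elements of $S$ with $\alpha<\beta$, impose $q-o=\alpha+\beta$, and keep the pair in the state.
3. Perform $r$ *rounds*. In each round, perform $q:=o+look(\{0,\dots,M-1\})$, read a *threshold* $t\in\{1,\dots,M-1\}$, and impose
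$$t-\beta\le q-p\le t-1-\alpha.$$

The instructions for pairs and thresholds have $G=\emptyset$. A path is *complete* if it covers all $r$ rounds. For such a path, let $c',c''$ be the values of the two lookups in step 1, and let $c_i$ and $t_i$ be the value and the threshold in round $i$.

**Lemma 7.** *A complete path is feasible iff it has one of the following two types.*

- *Type 0: $(c',c'')=(\alpha,\beta)$, and $c_i<t_i$ for all $i$.*
- *Type 1: $(c',c'')=(\beta,\alpha)$, and $c_i\ge t_i$ for all $i$.*

**Proof.** By Lemma 6(a), every execution has $q-o=c'+c''$ in step 2, and $q-p=c_i-c'$ at the end of round $i$. By Lemma 6(b), all lookups can be executed if we start with $o=0$, since then $p=c'\le W/2$. So the path is feasible iff $c'+c''=\alpha+\beta$ and
$$t_i-\beta\le c_i-c'\le t_i-1-\alpha\quad\text{for all }i.$$
The first condition means that $(c',c'')$ is $(\alpha,\beta)$ or $(\beta,\alpha)$. If $c'=\alpha$, the second condition reads $t_i-(\beta-\alpha)\le c_i\le t_i-1$. Its left inequality always holds, since $\beta-\alpha>M$. If $c'=\beta$, it reads $t_i\le c_i\le t_i-1+(\beta-\alpha)$, and its right inequality always holds. □

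**Example 8.** Let $M=2$, so that $S=\{0,5\}$ and every threshold is 1. After step 2, the difference $p-o$ is 0 or 5. Each round imposes $-4\le q-p\le0$. Thus either all rounds select an entry 0, or all rounds select an entry 1. The guards enforce this, although no state of $P$ records an entry. □

### 5.2. The targets

Let $\sigma=(\sigma_1,\dots,\sigma_r)$ be a sequence of positions. The program $P_\sigma$ is $P$ with some additional finite memory, which includes a flag that is initially unset. In round $i$, it stores the table entry at position $\sigma_i$. It discards this entry if the position read in the lookup is not $\sigma_i$. If the entry is still stored when $t_i$ is read, and is at least $t_i$, the flag is set for good. The store is emptied at the end of each round. After round $r$, only the flag is remembered. The programs $P_\sigma$ and $P$ have the same paths with the same instructions, so $D(P_\sigma)$ and $D(P)$ accept the same language.

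Let $\omega$ be a fixed word that contains each letter of $\Sigma$ once. The target $D_\sigma$ is obtained from $D(P_\sigma)$ by attaching a chain for $\omega$ to the end state without the flag, and a chain for $\omega\#$ to the end state with the flag. All guards on these chains are *true*.

The words $enc(\pi)\,\omega\#$ with $\pi$ complete all have the same length, which we denote by $\mu$. No target accepts a longer word, and all targets accept the same words of length less than $\mu$. Let $\mathcal L_*$ consist of these shorter words, together with all their extensions by one event whose underlying word is $enc(\pi)\,\omega\#$ for a path $\pi$ of type 1.

**Lemma 9.** *Let $\sigma$ be uniformly random. For every timed word $w$, the probability that $\mathcal L(D_\sigma)$ and $\mathcal L_*$ differ on $w$ is at most $\exp(-r/E)$.*

**Proof.** They can differ only if $w$ has underlying word $enc(\pi)\,\omega\#$ for a complete path $\pi$, and $w$ without its last event is accepted. Then $\pi$ is feasible by Lemma 5, and Lemma 7 applies. If $\pi$ has type 0, the flag is never set, and $w$ is in neither language. If $\pi$ has type 1, then $w\in\mathcal L_*$, and the flag is set unless, in every round $i$, the position read differs from $\sigma_i$. This happens with probability $(1-1/E)^r$. □

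**Lemma 10.** *If $4dh+6\le k$ and $56dM^3\le K$, then each $D_\sigma$ is an acyclic $K$-bounded EDERA over $k$ letters with at most $rk^3K^2$ locations.*

**Proof.** We need $|R|+3=4dh+6$ letters. The largest constant is $T=8M^3(4d+3)\le56dM^3$.

Within a round, the pair, the flag and the store take at most $(M^2/2)\cdot2\cdot(M+1)\le2M^3$ values. For each of these, there are at most $EM+E+M\le3EM$ transitions. Steps 1 and 2 need at most $2(EM+E)+M^2\le EM^4$ transitions. So $P_\sigma$ has at most $7rEM^4$ transitions.

There are at most $E+2M^2$ labels, and $E\le(dh)^2$, so codes of length $\ell=dh+M+2$ suffice. A frame then has length at most $k+dh+M\le kM$. By Lemma 5 and $E\le k^2/16$, the number of locations is at most
$$1+7rEM^4\cdot kM+(2k+1)\le rk^3M^5\le rk^3K^2.\qquad\Box$$

### 5.3. Small hypotheses

Let $H$ be an EDERA with $N$ locations. By ignoring its guards and adding a sink, we regard it also as a complete deterministic automaton on untimed words, with $N+1$ states. Put $\kappa=(N+1)^{1/E}$.

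**Lemma 11.** *For every state $l$ and every nonempty set $X$ of integer labels, there are a state $l'$, a position $e$, and a set $X'\subseteq X$ with $|X'|\ge|X|/\kappa$ such that the following holds. For each $c\in X'$ there is a table $\tau$ over $X$ with $\tau(e)=c$, for which $enc(\tau e)$ leads from $l$ to $l'$.*

**Proof.** There are $|X|^E$ tables over $X$. Hence there is a set $\mathcal T$ of at least $(|X|/\kappa)^E$ tables whose encodings lead from $l$ to the same state. Let $X_e=\{\tau(e)\mid\tau\in\mathcal T\}$. Since $|\mathcal T|\le\prod_e|X_e|$, some position $e$ has $|X_e|\ge|X|/\kappa$. Take $X'=X_e$, and let $l'$ be the state reached by reading $enc(e)$ next. □

**Lemma 12.** *If $E\ge4$ and $N\le M^{E/4}$, then $\mathcal L(H)$ and $\mathcal L_*$ differ on a timed word of length at most $\mu$.*

**Proof.** Since $M^{E/4}\ge2$, we have $N+1<M^{E/2}$, that is, $\kappa^2<M$. We first construct a path $\pi_0$ of type 0 and a path $\pi_1$ of type 1 whose encodings lead to the same state of $H$.

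Apply Lemma 11 to the initial state and $S$, which gives a state $l_1$ and a set $S_1$. Apply it again to $l_1$ and $S_1$, which gives a state $l_2$ and a set $S_2\subseteq S_1$. Since $|S_2|\ge M/\kappa^2>1$, we can pick $\alpha<\beta$ in $S_2$. Using the tables given by the lemma, let the first two lookups have the values $\alpha,\beta$ in $\pi_0$, and $\beta,\alpha$ in $\pi_1$. Both encodings lead through $l_1$ to $l_2$. Extend both paths by the label $(\alpha,\beta)$.

Suppose that both encodings lead to the same state before some round. Apply Lemma 11 to this state and $\{0,\dots,M-1\}$. Since $M/\kappa>1$, the resulting set contains two values $c^-<c^+$. Extend $\pi_0$ by the lookup with value $c^-$, extend $\pi_1$ by the lookup with value $c^+$, and extend both by the threshold $c^+$. The two encodings again lead to the same state. After $r$ rounds, $\pi_0$ has type 0 and $\pi_1$ has type 1.

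By Lemmas 7 and 5, $D(P)$ accepts timed words over $enc(\pi_0)$ and $enc(\pi_1)$. Extend them by $\omega$ without any delay, and call the results $w_0$ and $w_1$. Let $w_0'$ and $w_1'$ be their extensions by $\#$, again without delay. Then $w_0,w_1'\in\mathcal L_*$ and $w_0'\notin\mathcal L_*$.

Suppose that $H$ accepts $w_0$ and $w_1'$. It is in the same location after $w_0$ as after $w_1$, and in both cases all clocks are 0. Hence it also accepts $w_0'$. So $H$ differs from $\mathcal L_*$ on one of these three words. □

This is the only step where we use that the hypothesis is event-deterministic. A DERA can branch on whether $p-o$ is $\alpha$ or $\beta$, and remember the outcome in its location.

### 5.4. The number of queries

We can now prove the main result. We make no attempt to optimize the constants.

**Theorem 2.** *Let $\varepsilon=2^{-17}$, $k\ge22$, $K\ge448$ and $n\ge k^3K^2$. There is a family of $K$-bounded EDERAs over $k$ letters, each with at most $n$ locations, and a teacher that returns shortest counterexamples, all of length at most $n$, such that the following holds. For every proper learner, possibly randomized, and every $Q$, there is a target in the family on which the learner has probability at most*
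$$Q\cdot\exp\bigl(-n/(k^5K^2)\bigr)$$
*of finishing within $Q$ queries while submitting only hypotheses with at most $Z^\varepsilon$ locations.*

**Proof.** We first choose the parameters. Put $d_0=\lfloor(k-6)/4\rfloor$, so that $d_0\ge4$ and $d_0\ge k/7$. Let
$$d=\min\Bigl(d_0,\Bigl\lfloor\frac K{448}\Bigr\rfloor\Bigr),\quad h=\Bigl\lfloor\frac{d_0}d\Bigr\rfloor,\quad M=\Bigl\lfloor\Bigl(\frac K{56d}\Bigr)^{1/3}\Bigr\rfloor,\quad r=\Bigl\lfloor\frac n{k^3K^2}\Bigr\rfloor.$$
Then $M\ge2$, $E\ge4$ and $r\ge1$. By Lemma 10, the targets $D_\sigma$ are $K$-bounded and have at most $n$ locations. From $r\ge n/(2k^3K^2)$ and $E\le k^2/16$ we get $r/E\ge n/(k^5K^2)$.

Next we check that $Z^\varepsilon\le M^{E/4}$. We claim that
$$d\log M\ge\frac{k\log(1+K/k)}{1792}.$$
If $d=\lfloor K/448\rfloor$, this follows from $d\ge K/896$ and $k\log(1+K/k)\le2K$. If $d=d_0$, it follows from $d\ge k/7$ and $1+K/k\le1+14(M+1)^3\le M^9$. Since $dh\ge d_0/2\ge k/14$, we obtain
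$$\log M^{E/4}=\frac{dh}4\cdot d\log M\ge\frac{\log Z}{56\cdot1792}\ge\varepsilon\log Z.$$

We now define the teacher. Call a hypothesis *small* if it has at most $Z^\varepsilon$ locations. For each small $H$, fix a shortest timed word $w_H$ on which $\mathcal L(H)$ and $\mathcal L_*$ differ. By Lemma 12, it exists and has length at most $\mu$. Given an incorrect hypothesis $H$, the teacher returns $w_H$ if $H$ is small and $w_H$ is a counterexample. Otherwise it returns any shortest counterexample. In the first case the answer is also shortest, because the target agrees with $\mathcal L_*$ on all words shorter than $\mu$. A shortest counterexample has length at most $n$, because $\mathcal L(H)$ is prefix-closed and the acyclic target accepts no word of length $n$ or more.

Finally, fix the random choices of the learner. Consider the imaginary run in which membership queries are answered according to $\mathcal L_*$, and each small hypothesis $H$ is answered by $w_H$. Stop this run after $Q$ queries, or just before the first hypothesis that is not small. It involves at most $Q$ timed words, as queries or as counterexamples, and these do not depend on $\sigma$.

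If $D_\sigma$ agrees with $\mathcal L_*$ on all these words, then the real run on $D_\sigma$ begins with the imaginary run, which contains no *yes* to an equivalence query. In that case the learner does not finish within $Q$ queries using only small hypotheses. By Lemma 9, a random $D_\sigma$ disagrees with $\mathcal L_*$ on one of the words with probability at most $Q\exp(-r/E)$. This holds for every outcome of the learner's random choices. By averaging, some $\sigma$ satisfies the stated bound. □

## 6. Complexity of the three algorithms

Let us now compare the two theorems. For simplicity, we state the consequences for deterministic learners.

**Corollary 13.** *Let $k\ge22$ and $K\ge\max(448,\log k)$.*

(a) *$TL^*_{sg}$ has cost $(nm)^{O(1)}Z^{O(1)}$.*

(b) *Every proper learner has cost at least $Z^\varepsilon$ in some run with $n,m\le k^7K^3$.*

**Proof.** We have $k!\le2^{k\min(k,K)}\le Z$. By Bernoulli's inequality, $(K+2)^k\le(1+K)^{2k}\le Z^2$. So (a) follows from Theorem 1 and Proposition 2(a).

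For (b), apply Theorem 2 with $n=k^7K^3$. A learner whose cost is always below $Z^\varepsilon$ would give $1\le Z^\varepsilon\exp(-k^2K)$. This is impossible, since $Z\le\exp(kK)$. □

Since $Z\ge(1+K)^k$, every fixed power of $kK$ is $Z^{o(1)}$ as $k$ grows. Hence, if a proper learner has cost $F(k,K)\cdot(nm)^{O(1)}$, then $F=Z^{\Omega(1)}$ for large $k$. The algorithm $TL^*_{sg}$ attains $F=Z^{O(1)}$.

In runs with $n,m\le k^7K^3$, the algorithm $TL^*_s$ has cost $(kK)^{O(k)}$. The ratio $\log Z/(k\log(kK))$ is at least $K/(2\log k)$ for $K\le k$, and at least $k/(2\log k+1)$ for $K\ge k$. So the cost of every proper learner is superpolynomial in that of $TL^*_s$ whenever $k$ and $K/\log k$ tend to infinity.

For learners that keep their hypotheses small, the loss is much greater.

**Corollary 14.** *For all $C\ge1$ and $0<\delta<1$ there is a fixed alphabet such that the following holds. On targets with at most $n$ locations and constants at most $n$, and with counterexamples of length at most $n$, every proper learner whose hypotheses have at most $n^C$ locations needs $\exp(\Omega(n^{1-\delta}))$ queries in the worst case. In particular, this holds for $TL^*_{nsg}$. On the same targets, $TL^*_{sg}$ needs $n^{O(1)}$ queries.*

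**Proof.** Fix $k\ge22$ with $\varepsilon\delta k^2>2C$, and put $K=\lfloor n^{\delta/2}\rfloor$. For large $n$, the assumptions of Theorem 2 hold, and $Z^\varepsilon\ge(K/k)^{\varepsilon k^2}\ge n^C$. The theorem then gives $Q\ge\exp(n^{1-\delta}/k^5)$. The remaining claims follow from Proposition 2(b) and Corollary 13(a). □

Over a fixed alphabet, there are only $\exp(O(n\log n))$ EDERAs with at most $n$ locations and constants at most $n$. In the worst case, $TL^*_{nsg}$ is therefore little better than submitting all of them in turn.

## 7. Conclusion

We have determined, up to a polynomial, how the cost of learning EDERAs with EDERA hypotheses depends on the alphabet and the largest constant. For large $k$ and $K$ with $K\ge\log k$, the dependence is
$$(1+K/k)^{\Theta(k^2)},$$
and $TL^*_{sg}$ achieves it. With DERA hypotheses, $(kK)^{O(k)}$ suffices. The gap arises because an EDERA can enforce conditions on a whole zone, but cannot move a single bit from its clocks into its location. No strategy for merging locations avoids this.

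These are worst-case results, and our constants make them effective only for large alphabets. They do not rule out that merging works well on practical systems. It remains to find the leading constant in the exponent, and the smallest alphabet over which $TL^*_{nsg}$ needs superpolynomially more queries than $TL^*_{sg}$.
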